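\documentclass{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{mdframed}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dkey}{D_{\mathrm{key}}}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Var}{Var}
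\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Data Debugging is Hard for Every Near-Sample-Optimal Learner of Linear Classifiers, Unless $\mathrm{NP}\subseteq\mathrm{BPP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data debugging asks for a subset of the training data on which retraining gives a more accurate model.
Guo, Chen, Fu and Miao proved it NP-hard for linear classifiers trained by SGD with certain losses and training orders, and attributed the hardness to the configuration of SGD.
One may therefore hope that some other model or training algorithm is easy to debug.
We show that, when accuracy is measured on a given test set, the ability to learn from few samples already forces hardness.
Consider any learner that reaches error $\eps_0<1/2$ from $d\polylog d$ clean samples whenever the data lie in the unit ball of $\mathbb{R}^d$ and are linearly separable with margin $1/\sqrt d$.
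Its architecture, size, loss, optimizer and running time are arbitrary.
Under randomized reductions, the following hold for every small constant $\eps>0$.
(1) It is NP-hard to tell whether some subset gives test accuracy at least $1-\eps_0-\eps$ or every subset gives at most $1/2+\eps$. The reduction never runs the learner.
(2) If $\eps_0$ is small enough in terms of $\eps$, this remains true when the good subset has accuracy $1-\eps$ and omits only an $\eps$ fraction of the data.
(3) Result (1) extends to every polynomial sample complexity if the model is stored in $d\polylog d$ bits.
Some bound on the number of samples is necessary, since there is a learner with exponential sample complexity that can be debugged in polynomial time.
\end{abstract}

\section{Introduction}

When a model performs badly, a common remedy is to delete part of its training data and train it again.
This is called data debugging or data cleansing \cite{hara}.
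In practice each training sample receives a score, such as its influence \cite{kohliang} or its Shapley value \cite{shapley}, and the samples with the worst scores are removed.

Guo, Chen, Fu and Miao \cite{guo} asked whether any efficient algorithm can find a subset that improves the accuracy.
They studied the case of one test instance, which they named \textsc{Debuggable}, for linear classifiers trained by stochastic gradient descent (SGD).
They showed that it is NP-hard for a specially built loss, and for hinge-like losses in dimension at least two under an adversarial training order.
For linear losses they solved it in linear time.
They concluded that the hardness comes from the hyper-parameters of SGD, and not from the architecture.

Their reductions follow the trajectory of one particular algorithm, so they say nothing once that algorithm is replaced.
But the training algorithm is ours to choose.
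If hardness were a side effect of the optimizer, the natural response would be to design a better one.
This leads to the following question.

\begin{problem}\label{prob:main}
Is there any way of training classifiers that learns well and can be debugged efficiently?
\end{problem}

We give a negative answer, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, for a modest meaning of ``learns well''.
Suppose the data in the unit ball of $\mathbb{R}^d$ are linearly separable with margin $1/\sqrt d$.
Then $\Theta(d)$ samples are necessary and sufficient to reach constant error.
We only ask the learner to beat random guessing by a constant on such data, using $d\polylog d$ samples.
We assume nothing about its behavior on other data, or about the classifiers it outputs.
It may be a kernel machine, a wide neural network, or a procedure designed to cooperate with the debugger by reading instructions from the pattern of deletions.

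The proof cannot follow a trajectory, because there is none to follow.
It treats deletion as a communication channel.
A debugger choosing among the subsets of $N$ samples passes at most $N$ bits about the test set to the learner.
We encrypt the test labels with secret keys.
If a given formula is satisfiable, a small part of the keys defines a linear classifier that decrypts the labels, and the learner can be taught this classifier by deletions alone.
Otherwise, decryption needs more bits than the channel carries.

Our results are listed below and in Table \ref{tab:results}. All hardness results use randomized reductions, and both the dimension and the test set grow with the input.

\begin{itemize}
\item For every learner that reaches error $\eps_0<1/2$ from $d\polylog d$ samples as above, it is NP-hard to distinguish best achievable accuracy $1-\eps_0-\eps$ from $1/2+\eps$ (Theorem \ref{thm:main}).
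\item If $\eps_0$ is a small enough constant, it is NP-hard to reach accuracy $51\%$ by any deletions, even when deleting $1\%$ of the data would give $99\%$ (Theorem \ref{thm:few}).
\item Hardness extends to several kinds of learners that need more samples (Theorem \ref{thm:larger}). It fails for a learner that needs exponentially many (Theorem \ref{thm:easy}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Complexity of data debugging with a test set. Each of the first four rows holds for every learner that meets its conditions, under randomized reductions. Here $k\ge1$ and $\gamma>0$ are constants.}\label{tab:results}
\begin{tabular}{llll}
\toprule
Classifiers Learned & Samples Needed & Model & Complexity\\
\midrule
Linear, margin $1/\sqrt d$ & $d\polylog d$ & Arbitrary & NP-hard\\
Linear, margin $1/\sqrt d$ & $\poly(d)$ & $d\polylog d$ bits & NP-hard\\
Polynomial, degree $k$ & $d^k\polylog d$ & Arbitrary & NP-hard\\
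Linear, margin $1/\sqrt d$ & $d\cdot2^{(\log d)^{1-\gamma}}$ & Arbitrary & Quasi-NP-hard\\
Linear, margin $1/\sqrt d$ & $d^{O(d)}$ & Histogram & Polynomial Time\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

Earlier lower bounds for choosing training data fix the learner or the objective.
Besides \cite{guo}, there are lower bounds for auditing least squares \cite{moitra}, failure results for influence-based greedy selection \cite{hu}, and NP-hardness results for particular data selection objectives \cite{inane,zhang}.

Our problem is related to agnostic learning.
Hopkins, Kane, Lovett and Mahajan \cite{hklm} turn a learner for clean data into an agnostic learner, by running it on all labelings (or subsets) of a sample and validating the results.
Our completeness argument uses their idea.
It connects debugging to two known kinds of lower bounds for noisy linear classifiers.
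The first kind is NP-hardness for restricted outputs, such as linear classifiers \cite{fgkp,gr} or polynomial classifiers of constant degree \cite{bgs}.
The second kind allows any efficiently computable output, but rests on assumptions about random formulas or lattices \cite{daniely,tiegel}. There are known obstacles to basing it on NP-hardness \cite{abx}.
We obtain NP-hardness of debugging with no restriction on the output.

The closest technique is that of Hirahara \cite{hirahara}, who proved that learning short programs is NP-hard.
From his work we take the plan of hiding labels by secret sharing and one-time pads, and bounding what a hypothesis can know about the pads.
Two further requirements arise here.
First, decryption must be done by a linear classifier with a large margin.
Second, hardness for short programs is not enough, because the retrained model also depends on the training data, which may have order $d^2$ bits and may reveal the test distribution.
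We need training data that are independent of the pads and can still teach the decryption.
Our analysis also uses correlation rounding \cite{brs}, noise and randomized decoding of labels in the style of H{\aa}stad \cite{hastad}, and a gradient bound for noise operators in the spirit of \cite{ivv}.

\section{Preliminaries and Problem Definition}

\textbf{Training data.}
A \emph{sample} in dimension $d$ is a pair $(\x,y)$ with $\x\in\mathbb{Q}^d$, $\|\x\|_2\le1$ and $y\in\{-1,1\}$.
The \emph{training data} $T$ is a finite sequence of samples, and $T'\subseteq T$ means that $T'$ is a subsequence.
A \emph{test set} $V$ is a finite multiset of samples, which we identify with its uniform distribution.

\textbf{Learners.}
A \emph{learner} $\A$ assigns a possibly random classifier $\A(T):\mathbb{Q}^d\to\{-1,1\}$ to each dimension $d$ and training data $T$.
It need not be computable.
We write $h_T(\x)=\E[\A(T)(\x)]$ for its mean prediction.
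For a function $h$ with values in $[-1,1]$ and a distribution $D$ of samples, let
\[
\adv_D(h)=\E_{(\x,y)\sim D}[y\,h(\x)],\qquad \acc_D(h)=\frac{1+\adv_D(h)}2,\qquad \err_D(h)=1-\acc_D(h).
\]
Thus $\acc_D(h_T)$ is the accuracy of $\A(T)$, averaged over the learner's own randomness if it has any.

\textbf{Sample complexity.}
A finitely supported distribution of samples is \emph{separable} if some unit vector $\w$ satisfies $y\w^\top\x\ge1/\sqrt d$ on its support.
We say that $\A$ \emph{learns to error $\eps_0$ with $m(d)$ samples} if, for all large $d$, all separable $D$ in dimension $d$, and all $m\ge m(d)$,
\begin{equation}\label{eq:learn}
\Pr_{T\sim D^m}\left[\err_D(h_T)\le\eps_0\right]\ge0.9 .
\end{equation}
Every labeling of the standard basis vectors is separable. Hence $m(d)=\Omega(d)$ for every constant $\eps_0<1/2$, and $d\polylog d$ samples are nearly optimal.

\textbf{Problem definition.}
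For a fixed learner $\A$ and constants $a>b$, we study the following promise problem.

\begin{center}
\begin{minipage}{0.85\textwidth}
\begin{mdframed}[linewidth=1pt]
\textsc{Gap-Debuggable}$_\A(a,b)$

\textbf{Input:} Training data $T$ and a test set $V$ in the same dimension.

\textbf{Output:} ``Yes'': if $\acc_V(h_{T'})\ge a$ for some $T'\subseteq T$;\\
\hspace*{4.1em}``No'': if $\acc_V(h_{T'})\le b$ for all $T'\subseteq T$.
\end{mdframed}
\end{minipage}
\end{center}

Our NP-hardness results use randomized polynomial-time many-one reductions with bounded error.
A randomized polynomial-time algorithm for any of these problems would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Results for Near-Linear Sample Complexity}\label{sec:main}

The reduction in our main theorem depends on the learner only through the exponent $c$.

\begin{theorem}\label{thm:main}
Fix an integer $c\ge1$ and a rational $\eps\in(0,1/4)$.
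There is a randomized polynomial-time map from 3-CNF formulas $\varphi$ to pairs $(T,V)$ with the following property.
Let $\A$ be any learner that learns to some error $\eps_0<1/2$ with $d(\log d)^c$ samples.
For all large enough $\varphi$, with probability at least $0.8$:
\begin{enumerate}
\item $|\acc_V(h_T)-1/2|\le\eps$;
\item if $\varphi$ is satisfiable, then $\acc_V(h_{T'})\ge1-\eps_0-\eps$ for some $T'\subseteq T$;
\item if $\varphi$ is unsatisfiable, then $\acc_V(h_{T'})\le1/2+\eps$ for all $T'\subseteq T$.
\end{enumerate}
In particular, \textsc{Gap-Debuggable}$_\A(1-\eps_0-\eps,\,1/2+\eps)$ is NP-hard under randomized reductions whenever $\eps_0+2\eps<1/2$.
\end{theorem}

\begin{theorem}\label{thm:few}
For learners with $\eps_0\le\eps^4/2400$, there is a map as in Theorem \ref{thm:main} for which the subset in item 2 satisfies $|T'|\ge(1-\eps)|T|$ and $\acc_V(h_{T'})\ge1-\eps$.
\end{theorem}

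\begin{corollary}\label{cor:search}
Let $\A$ be as in Theorem \ref{thm:main}, with polynomial-time training and prediction.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds a subset of accuracy at least $1/2+2\eps$ whenever one of accuracy $1-\eps_0-\eps$ exists.
\end{corollary}

\begin{proof}
Run such an algorithm on $(T,V)$, and estimate the accuracy of its answer to within $\eps/3$ by repeated retraining. By items 2 and 3, this decides whether $\varphi$ is satisfiable.
\end{proof}

Many learners meet the hypothesis for every constant $\eps_0>0$.
By the VC bound \cite{behw}, so does every learner that returns a linear classifier with no training error on separable data.
Lemma \ref{lem:examples} checks the hypothesis for SGD with a hinge-like loss of positive interception, started at zero and run for enough epochs. It allows any training order, and also polynomial kernels.
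The same argument applies to two-layer leaky ReLU networks of any width in the setting of \cite{brutzkus}, where SGD makes $O(d)$ nonzero updates on separable data.

We describe the reduction here and prove its correctness in Appendix \ref{app:main}.

\begin{proof}[Proof Sketch of Theorems \ref{thm:main} and \ref{thm:few}]
We reduce from the following problem.

\begin{center}
\begin{minipage}{0.85\textwidth}
\begin{mdframed}[linewidth=1pt]
\textsc{Label Cover}$(\delta)$

\textbf{Input:} An instance $\Gamma$: a bipartite multigraph $(U\cup W,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each $e\in E$.

\textbf{Output:} ``Yes'': if $\val(\Gamma)=1$;\\
\hspace*{4.1em}``No'': if $\val(\Gamma)\le\delta$.
\end{mdframed}
\end{minipage}
\end{center}

Here an assignment $\sigma:U\cup W\to\Sigma$ satisfies the edge $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$, and $\val(\Gamma)$ is the largest fraction of edges satisfied by one assignment.
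Let $s=|E|+|\Sigma|$.
For every constant $c'>0$, 3SAT reduces in polynomial time to \textsc{Label Cover}$((\log s)^{-c'})$ \cite[Corollary 1.4]{ds}, \cite{mr}.\footnote{The definition in \cite{ds} allows edge weights and partial maps. Weights are approximated by parallel edges. To make the maps total, replace each edge by $s$ copies, and in the $r$-th copy send every symbol without an image to a new symbol $\bot_r$. This raises the value by at most $1/s$.}

\medskip\noindent
\textbf{The reduction.}
Set
\[
R=\lceil16/\eps\rceil,\qquad L=R^2,\qquad \eta=1/R .
\]
We identify $\Z_R$ with $\{0,\dots,R-1\}$ and $\Z_L$ with $\{0,\dots,L-1\}$.
The reduction has integer parameters $\lambda\ge s^4$, $m$ and $B$, and a constant $\kappa\in(0,1]$.
Unless stated otherwise, $\lambda=s^4$.

\underline{Clones.}
Each vertex $v$ gets $\lambda\deg(v)$ \emph{clones}, so that there are $n=\lambda|E|$ clones on each side.
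A random \emph{query} $(e,i,j)$ consists of a uniform edge $e=(u,v)$, a uniform clone $i$ of $u$, and an independent uniform clone $j$ of $v$.
Each of $i$ and $j$ is uniform among the $n$ clones on its side.

\underline{The input.}
Let $d=16L^2n$.
There is one coordinate for each clone, one for each pair $(u,a)\in U\times\Sigma$, and one dummy coordinate. The others are unused.
For a clone $i$ of $u\in U$, a right clone $j$ and $p\in\Z_L^\Sigma$, let
\[
\x(i,j,p)=\frac12\Big(\e_i+\e_j+\sum_{a\in\Sigma}\frac{p_a}{L|\Sigma|}\,\e_{u,a}\Big),
\]
where the $\e$'s are standard basis vectors. This vector has norm at most $1$.

\underline{Training data.}
Let $D_0$ be the distribution of $(\x(i,j,p),y)$ for a random query and independent uniform $p$ and $y$.
The training data $T$ consists of $N=4Lm$ independent samples.
Each is drawn from $D_0$ with probability $\kappa$, and otherwise is the \emph{dummy sample} $(\e_{\text{dummy}},1)$.

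\underline{Keys.}
Independently of $T$ and of each other, every left clone $i$ gets a uniform key $\theta_i\in\Z_L^\Sigma$, and every right clone $j$ gets a uniform key $\psi_j\in\Z_R^\Sigma$.
The keys are not part of the output.

\underline{Encryption.}
Let $\mathcal{N}_\rho(X)$ be the vector obtained from $X$ by replacing each coordinate, independently with probability $\rho$, by a uniform symbol.
For a map $\pi:\Sigma\to\Sigma$, we call the sets $\Sigma_b=\pi^{-1}(b)$ its \emph{blocks}.
The random vector $p=\Enc_\pi(\theta,\psi,y)$ is produced in three steps.
\begin{enumerate}
\item Draw $\tilde\theta=\mathcal{N}_\eta(\theta)$ and $\tilde\psi=\mathcal{N}_\eta(\psi)$.
\item Put $t_b=(\tilde\psi_b+y)\bmod R$ and $z_a=(\tilde\theta_a+t_{\pi(a)})\bmod L$ for all $a,b\in\Sigma$.
\item Obtain $p$ from $z$ by replacing each block of coordinates, independently with probability $\eta$, by a uniform block.
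\end{enumerate}

\underline{Test set.}
Let $\Dkey$ be the distribution of $(\x(i,j,p),y)$ for a random query, a uniform $y$, and $p=\Enc_{\pi_e}(\theta_i,\psi_j,y)$.
The test set $V$ consists of $(B+5)R^2$ independent samples from $\Dkey$.

\medskip
We take $m=\lceil d(\log d)^c\rceil$ and $B=N$. We use $\kappa=1$ for Theorem \ref{thm:main} and $\kappa=\eps/2$ for Theorem \ref{thm:few}.

Suppose that $\sigma$ satisfies every edge.
Except when noise or a wrap-around interferes, a test sample obeys
\[
p_{\sigma(u)}-\theta_{i,\sigma(u)}-\psi_{j,\sigma(v)}=y .
\]
The left side is linear in $\x(i,j,p)$ and uses one symbol of each key.
About a $1/L$ fraction of the samples from $D_0$ obey the same equation by chance.
We keep those and the dummy samples, and the learner does the rest.

Now suppose that $\val(\Gamma)\le\delta$.
The best of the $2^N$ subsets reveals only $K=O((\log d)^c)$ bits about an average key.
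We turn this information into an assignment, and deduce that the advantage is $O((K^2\delta)^{1/4})+o(1)$.
This tends to zero for $c'=2c+1$.
\end{proof}

\textbf{Remarks.}
No theorem of this generality holds for one test instance.
Given any learner, change it to output the constant $1$ on empty data and the constant $-1$ on a single sample.
Its sample complexity is unchanged for large $d$, yet every nonempty $T$ is now debuggable on every instance.
Theorem \ref{thm:main} thus addresses the question about accuracy that motivates \cite{guo}, and complements the single-instance results proved there.

\section{Results for Larger Sample Complexity}\label{sec:larger}

This section considers learners that need more than $d\polylog d$ samples.

\subsection{The Easy Case}

If any number of samples is allowed, learning and efficient debugging are compatible.

\begin{theorem}\label{thm:easy}
There is a polynomial-time learner that learns to every error $\eps_0>0$ with $10(2d+1)^d/\eps_0$ samples, and for which a subset of maximum test accuracy can be found in polynomial time.
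\end{theorem}

\begin{proof}
Divide $\mathbb{R}^d$ into half-open grid cells of side $1/d$.
On each cell, the learner predicts the label of the first training sample in the cell, or $1$ if there is none.
A cell has diameter $1/\sqrt d$, while oppositely labeled points of a separable distribution are at distance at least $2/\sqrt d$.
So errors occur only in cells without a training sample.
A cell of mass $\mu$ adds $\mu(1-\mu)^m\le1/m$ to the expected error, and at most $(2d+1)^d$ cells meet the unit ball.
Markov's inequality gives \eqref{eq:learn}.

The cells can be debugged separately.
The prediction $1$ is always attainable, and $-1$ is attainable exactly when the cell contains a negative training sample.
In each cell that contains training data, we choose the attainable prediction that agrees with more test samples.
\end{proof}

\subsection{The Hard Case}

Our reduction compares two quantities: the number of key symbols that the learner can be taught, and the number of bits needed to name a retrained model.
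It succeeds whenever the second is not much larger than the first.
This gives the following extensions, which are proved in Appendix \ref{app:larger}.

\begin{theorem}\label{thm:larger}
Let $\eps_0\ge0$, $\eps>0$ be constants with $\eps_0+2\eps<1/2$, and consider \textsc{Gap-Debuggable}$_\A(1-\eps_0-\eps,\,1/2+\eps)$.
\begin{enumerate}
\item[(a)] Suppose that $\A$ learns to error $\eps_0$ with $\poly(d)$ samples, and that its output in dimension $d$ always lies in a fixed list of $2^{d\polylog d}$ classifiers. Then the problem is NP-hard under randomized reductions.
\item[(b)] Fix $k\ge1$. Suppose that \eqref{eq:learn} holds for all $m\ge d^k\polylog d$ and all finitely supported $D$ on whose support $y\,q(\x)>0$ for some polynomial $q$ of degree at most $k$. Then the problem is NP-hard under randomized reductions.
\item[(c)] Suppose that $\A$ learns to error $\eps_0$ with $d\cdot2^{(\log d)^{1-\gamma}}$ samples for some $\gamma\in(0,1)$. Then the problem has no randomized polynomial-time algorithm unless NP has randomized quasi-polynomial-time algorithms.
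\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}

We have shown that a learner of linear classifiers cannot be both nearly sample-optimal and efficiently debuggable on arbitrary test sets, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
Among such learners, no choice of loss, training order or architecture removes the hardness.
Corollary \ref{cor:search} applies in particular to every score-based method that runs in polynomial time, however adaptively it removes samples.

The instances we build are worst-case ones.
In Theorem \ref{thm:main} the test set is larger than the training data by a constant factor, and the two come from different distributions.
In Theorem \ref{thm:few} the deleted fraction is made small by padding with copies of an easy sample.
Our results do not rule out efficient debugging under assumptions on the data or for small test sets, and they suggest that positive results should be sought there.

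The main open question is whether NP-hardness holds for every learner with polynomial sample complexity and unrestricted model size.
A second question is whether any learner with subexponential sample complexity can be debugged efficiently.

\newpage
\appendix

\section{Detailed Proofs for Section \ref{sec:main}}\label{app:main}

\textbf{Notations.}
Entropy $H$, mutual information $I$ and divergence $\KL$ use natural logarithms.
For a random variable $X$ taking values in a finite set $\Omega$, its \emph{deficiency} given $Z$ is
\[
\Def(X\mid Z)=\ln|\Omega|-H(X\mid Z).
\]
This is the expected divergence of the conditional law of $X$ from the uniform law.
It obeys the chain rule, and further conditioning cannot decrease it.
We use the standard inequalities
\begin{equation}\label{eq:pinsker}
\|\mu-\nu\|_1^2\le2\KL(\mu\|\nu),\qquad \sum_x\big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\big)^2\le\KL(\mu\|\nu).
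\end{equation}
We write $X_{-a}$ for the vector $X$ without coordinate $a$.
All $o(1)$ terms refer to $s\to\infty$ with $\eps$ and $\kappa$ fixed.
We ignore the exponentially small error incurred by sampling with fair coins.

We first divide the deficiency of a random vector $X\in\Omega^\Sigma$ among its coordinates.
For $a\in\Sigma$ and $r\in[0,1]$, let $S$ contain each element of $\Sigma\setminus\{a\}$ independently with probability $r$. Define
\[
\phi_a(r)=\E_S\Def(X_a\mid X_S),\qquad \wt_a(X)=\int_0^1\phi_a(r)\,dr\ \ge0 .
\]

\begin{lemma}\label{lem:weights}
We have $\sum_a\wt_a(X)=\Def(X)$. Moreover, if $\rho\in[\eta,1]$ and $\tilde X=\mathcal{N}_\rho(X)$, then
\[
\Def(\tilde X_a\mid\tilde X_{-a})\le\Def(X_a\mid\tilde X_{-a})\le\wt_a(X)/\eta .
\]
\end{lemma}

\begin{proof}
Give the coordinates independent uniform times in $[0,1]$, and expand $\Def(X)$ by the chain rule in order of time.
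Given that $a$ has time $r$, its term has expectation $\phi_a(r)$. This proves the identity.

The symbol $\tilde X_a$ is obtained from $X_a$ by an independent channel that preserves the uniform law. Data processing gives the first inequality.
Next, $\tilde X_{-a}$ is a function of the set $S$ of coordinates other than $a$ that were not resampled, of $X_S$, and of independent randomness.
Hence $\Def(X_a\mid\tilde X_{-a})\le\phi_a(1-\rho)$.
Since $\phi_a$ is nonnegative and nondecreasing, $\eta\,\phi_a(1-\rho)\le\int_{1-\eta}^1\phi_a(r)\,dr\le\wt_a(X)$.
\end{proof}

The next lemma is the core of the proof. It says that partial knowledge of two independent keys helps to decrypt only if it concerns matching coordinates.

\begin{lemma}\label{lem:local}
Let $\theta\in\Z_L^\Sigma$, $\psi\in\Z_R^\Sigma$ and $y\in\{-1,1\}$ be independent, where $y$ is uniform and the laws of $\theta$ and $\psi$ are arbitrary.
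For all $\pi:\Sigma\to\Sigma$ and $h:\Z_L^\Sigma\to[-1,1]$,
\[
\big|\E\big[y\,h(\Enc_\pi(\theta,\psi,y))\big]\big|\le2R^{5/2}\Big(\sum_{a\in\Sigma}\wt_a(\theta)\wt_{\pi(a)}(\psi)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $P_b=\sum_{a\in\Sigma_b}\wt_a(\theta)$ and $Q_b=\wt_b(\psi)$, so that the sum in the statement is $\sum_bP_bQ_b$.
For $z\in\Z_L^\Sigma$, write $z^{b}$ for its restriction to $\Sigma_b$ and $z^{-b}$ for the rest.
Let $u_b$ be the uniform law on $\Z_L^{\Sigma_b}$.

\underline{Step 1: The block noise.}
Let $\bar h(z)=\E\,h(p)$, where $p$ is obtained from $z$ by the third step of the encryption. Define
\[
g_b(z)=\bar h(z)-\E_{x\sim u_b}\bar h(z^{-b},x),\qquad S_b(z)=g_b(z)^2+\E_{x\sim u_b}\,g_b(z^{-b},x)^2 .
\]
We claim that
\begin{equation}\label{eq:grad}
\sum_bS_b(z)\le1/\eta\qquad\text{for every }z.
\end{equation}
Fix $z$ and let $f_b(x)=\E[h(p)\mid p^b=x]$. Let $\bar f_b$ be the mean of $f_b$ under $u_b$.
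The blocks of $p$ are independent, so the variables $f_b(p^b)-\E\,h(p)$ are projections of $h(p)$ onto mutually orthogonal subspaces.
Therefore $\sum_b\Var f_b(p^b)\le1$.

The block $p^b$ equals $z^b$ with probability $1-\eta$ and is drawn from $u_b$ otherwise. By the law of total variance,
\[
\Var f_b(p^b)=\eta(1-\eta)\big(f_b(z^b)-\bar f_b\big)^2+\eta\Var_{u_b}f_b .
\]
Also $\bar h(z^{-b},x)=(1-\eta)f_b(x)+\eta\bar f_b$, which gives $g_b(z^{-b},x)=(1-\eta)(f_b(x)-\bar f_b)$.
Thus $\eta S_b(z)\le\Var f_b(p^b)$, and \eqref{eq:grad} follows.

\underline{Step 2: The left key.}
For a fixed $t\in\Z_R^\Sigma$, let $z(t)$ be the random vector with coordinates $(\tilde\theta_a+t_{\pi(a)})\bmod L$. Taking expectations over $\tilde\theta$, define
\[
F(t)=\E\,\bar h(z(t)),\qquad G_b(t)=\E\,g_b(z(t)),\qquad q_b(t)=\E\,S_b(z(t)).
\]
The function $F-G_b$ does not depend on $t_b$, and $\sum_bq_b(t)\le1/\eta$ by \eqref{eq:grad}. We claim that
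\begin{equation}\label{eq:left}
G_b(t)^2\le\frac{2P_b}{\eta}\,q_b(t).
\end{equation}
Let $\mu$ be the conditional law of $\tilde\theta^b$ given $\tilde\theta^{-b}$.
Let $g(x)=g_b(z(t)^{-b},\,x+t_b\mathbf{1})$, where the addition is modulo $L$.
Shifts preserve $u_b$, so $g$ has mean zero under $u_b$. Hence
\[
G_b(t)=\E\sum_x\big(\mu(x)-u_b(x)\big)g(x),\qquad q_b(t)=\E\sum_x\big(\mu(x)+u_b(x)\big)g(x)^2 .
\]
Write $\mu-u_b=(\sqrt\mu-\sqrt{u_b})(\sqrt\mu+\sqrt{u_b})$, and note that $(\sqrt\mu+\sqrt{u_b})^2\le2(\mu+u_b)$.
The Cauchy--Schwarz inequality and \eqref{eq:pinsker} give $G_b(t)^2\le\Def(\tilde\theta^b\mid\tilde\theta^{-b})\cdot2q_b(t)$.
By the chain rule and Lemma \ref{lem:weights},
\[
\Def(\tilde\theta^b\mid\tilde\theta^{-b})\le\sum_{a\in\Sigma_b}\Def(\tilde\theta_a\mid\tilde\theta_{-a})\le P_b/\eta .
\]
This proves \eqref{eq:left}.

\underline{Step 3: The right key.}
Fix $y$ and let $\xi=(\psi+y\mathbf{1})\bmod R$. Then $\wt_b(\xi)=Q_b$.
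For $\rho\in[\eta,1]$, let $t=\mathcal{N}_\rho(\xi)$ and $\Phi_y(\rho)=\E\,F(t)$.
Since $\theta$ and $\psi$ are independent, $\Phi_y(\eta)=\E\,h(\Enc_\pi(\theta,\psi,y))$.
At $\rho=1$ the vector $t$ is uniform, so $\Phi_y(1)$ does not depend on $y$.
It suffices to bound $|\Phi_y'(\rho)|$ by the right side of the lemma.

Let $\nu_b$ be the conditional law of $\xi_b$ given $t_{-b}$.
Differentiating with respect to the noise rate of each coordinate gives $\Phi_y'(\rho)=\sum_b\Delta_b$, where
\[
\Delta_b=\E\sum_{x\in\Z_R}\Big(\frac1R-\nu_b(x)\Big)F(t_{-b},x)=\E\sum_{x\in\Z_R}\Big(\frac1R-\nu_b(x)\Big)G_b(t_{-b},x).
\]
The second equality holds because the coefficients sum to zero and $F-G_b$ does not depend on $x$.
By \eqref{eq:pinsker} and Lemma \ref{lem:weights},
\[
\E\sum_x\Big(\frac1R-\nu_b(x)\Big)^2\le2\Def(\xi_b\mid t_{-b})\le\frac{2Q_b}{\eta}.
\]
Given $t_{-b}$, each value of $t_b$ has probability at least $\eta/R$. Together with \eqref{eq:left}, this gives
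\[
\E\sum_xG_b(t_{-b},x)^2\le\frac R\eta\,\E\,G_b(t)^2\le\frac{2RP_b}{\eta^2}\,\E\,q_b(t).
\]
By Cauchy--Schwarz, $\Delta_b^2\le4R\eta^{-3}P_bQ_b\,\E\,q_b(t)$.
Applying Cauchy--Schwarz over $b$, and using $\sum_bq_b(t)\le1/\eta$ and $\eta=1/R$, we get
\[
|\Phi_y'(\rho)|\le\Big(4R\eta^{-4}\sum_bP_bQ_b\Big)^{1/2}=2R^{5/2}\Big(\sum_bP_bQ_b\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sound}
Let $\HH$ be a nonempty family of at most $\exp(B)$ functions with values in $[-1,1]$, fixed before the keys are drawn.
Let $K=B/n+\ln R$. Then, over the choice of the keys,
\[
\E\max_{h\in\HH}\adv_{\Dkey}(h)\le\sqrt{\frac{2\ln L}{s}}+2R^{5/4}\big(K^2\val(\Gamma)\big)^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $M\in\HH$ be a maximizer, chosen as a function of the keys. Then $H(M)\le B$.
Conditioning on $M$ may make different keys dependent, so we first remove most of this dependence.

\underline{Step 1: Restoring independence.}
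For each round $r=1,\dots,s^2$ and each $v\in W$, choose an independent uniform clone $j_{r,v}$ of $v$. Let $Y_r=(\psi_{j_{r,v}})_{v\in W}$.
For any fixed choice of these clones and any left clone $i$, the chain rule gives
\[
\sum_{r=1}^{s^2}I(\theta_i;Y_r\mid M,Y_{<r})\le H(\theta_i)\le s\ln L .
\]
Average this over the chosen clones, a uniform edge $e=(u,v)$, and a uniform clone $i$ of $u$.
Since $\psi_{j_{r,v}}$ is a part of $Y_r$, some round $r$ satisfies $\E\,I(\theta_i;\psi_{j_{r,v}}\mid M,Y_{<r})\le(\ln L)/s$.
The triple $(e,i,j_{r,v})$ is a random query, independent of the clones chosen in earlier rounds.
We may therefore fix those earlier clones so that $Z=(M,Y_{<r})$ satisfies
\begin{equation}\label{eq:decorrelate}
\E_{(e,i,j)}\,I(\theta_i;\psi_j\mid Z)\le(\ln L)/s .
\end{equation}
Since $n\ge s^4$, we also have $H(Z)\le B+s^2|W||\Sigma|\ln R\le Kn$.

\underline{Step 2: Decoding an assignment.}
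Fix a value of $Z$, and compute all weights and deficiencies under the conditional law of the keys.
Let $k_i$ and $k_j$ be the deficiencies of $\theta_i$ and $\psi_j$.
Let $\Theta$ be the tuple of all left keys, which is uniform before conditioning.
By subadditivity of entropy,
\[
\sum_i\E_Z\,k_i\le\Def(\Theta\mid Z)=I(\Theta;Z)\le Kn .
\]
Thus $\E\,k_i\le K$ over $Z$ and a random query. In the same way, $\E\,k_j\le K$.

Define a random assignment as follows.
Each $u\in U$ picks a uniform clone $i$, and then picks the symbol $a$ with probability $\wt_a(\theta_i)/k_i$.
These probabilities sum to one by Lemma \ref{lem:weights}. If $k_i=0$, a fixed symbol is used.
The vertices of $W$ do the same with their keys, and all vertices act independently.
Let $\omega_{e,i,j}$ be the probability that $e$ is satisfied, given that its endpoints picked $i$ and $j$. Then
\[
\sum_a\wt_a(\theta_i)\wt_{\pi_e(a)}(\psi_j)=k_ik_j\,\omega_{e,i,j},\qquad \E_{(e,i,j)}\,\omega_{e,i,j}\le\val(\Gamma).
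\]

\underline{Step 3: Bounding the advantage.}
Fix a value of $Z$ and a query. The function $M$ is then fixed.
Replace the conditional law of $(\theta_i,\psi_j)$ by the product of its marginals.
This changes the conditional expectation of $y\,M(\x(i,j,p))$ by at most the $\ell_1$ distance between the two laws.
By \eqref{eq:pinsker}, \eqref{eq:decorrelate} and Jensen's inequality, the average of that distance is at most $\sqrt{2(\ln L)/s}$.

Under the product law, Lemma \ref{lem:local} bounds the expectation by
\[
\min\big\{1,\ 2R^{5/2}(k_ik_j\omega_{e,i,j})^{1/2}\big\}\le2R^{5/4}(k_ik_j\omega_{e,i,j})^{1/4},
\]
where we used $\min\{1,x\}\le\sqrt x$.
Finally, H\"older's inequality gives
\[
\E(k_ik_j\omega_{e,i,j})^{1/4}\le(\E\,k_i)^{1/4}(\E\,k_j)^{1/4}(\E\,\omega_{e,i,j})^{1/4}\le\big(K^2\val(\Gamma)\big)^{1/4}.\qedhere
\]
\end{proof}

We now turn to satisfiable instances.

\begin{lemma}\label{lem:conc}
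Suppose that the keys of different clones are independent, with arbitrary laws.
For any functions $f_{e,i,j}$ with values in $[-1,1]$, the random variable $\E_{(e,i,j)}f_{e,i,j}(\theta_i,\psi_j)$ has variance at most $2/n$.
\end{lemma}

\begin{proof}
The variance is the average covariance of the terms indexed by two independent queries.
This covariance is at most $1$. It vanishes unless the queries share a clone, which has probability at most $2/n$.
\end{proof}

\begin{lemma}\label{lem:complete}
Suppose that $\val(\Gamma)=1$, that $\A$ learns to error $\eps_0$ with $m(d)$ samples, and that $m\ge\max\{m(d),n\}$.
Let $\Lambda=1+2L(1-\kappa)/\kappa$.
With probability at least $0.9-o(1)$ over $T$ and the keys, there is a subset $T'\subseteq T$ that contains all dummy samples and satisfies
\[
\err_{\Dkey}(h_{T'})\le\Lambda\eps_0+7\eta .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ satisfy every edge.
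For a clone $i$ of $u\in U$ and a clone $j$ of $v\in W$, let $\theta_i^*=\theta_{i,\sigma(u)}$ and $\psi_j^*=\psi_{j,\sigma(v)}$. We call these the \emph{starred symbols}.
Call $(i,j,y)$ \emph{regular} if
\[
0\le\psi_j^*+y<R\qquad\text{and}\qquad\theta_i^*+\psi_j^*+y<L .
\]
Let $\zeta$ be the probability that a random query and a uniform $y$ are not regular.
Over the keys, $\E\,\zeta\le1/R+R/L=2\eta$.
By Lemma \ref{lem:conc}, $\zeta\le3\eta\le1/2$ with probability $1-o(1)$.
Fix starred symbols with this property.

\underline{The subset.}
Call a sample $(\x(i,j,p),y)$ \emph{clean} if $(i,j,y)$ is regular and $p_{\sigma(u)}=\theta_i^*+\psi_j^*+y$.
A sample from $D_0$ is clean with probability $(1-\zeta)/L$.
Let $C$ be $D_0$ conditioned on being clean.
Under $C$, the query and $y$ are conditioned on being regular, $p_{\sigma(u)}$ is determined by them, and the other coordinates of $p$ are independent and uniform.
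Let $T'$ consist of the clean samples and the dummy samples of $T$.

\underline{The subset is separable.}
Let
\[
\w=\e_{\text{dummy}}+L|\Sigma|\sum_{u\in U}\e_{u,\sigma(u)}-\sum_i\theta_i^*\e_i-\sum_j\psi_j^*\e_j .
\]
Then $y\w^\top\x$ equals $1/2$ on clean samples and $1$ on the dummy sample. Also,
\[
\|\w\|_2^2\le1+L^2s^3+nL^2+nR^2\le4L^2n .
\]
So $\w/\|\w\|_2$ has margin at least $1/(4L\sqrt n)=1/\sqrt d$.

\underline{Training on the subset.}
Each sample of $T$ is kept independently with probability at least $1/(2L)$.
Since $N=4Lm$, Chebyshev's inequality gives $|T'|\ge m$ with probability at least $1-2/m$.
Given its length, $T'$ is an i.i.d.\ sample from a separable mixture of $C$ and the dummy sample. The weight of $C$ in this mixture is
\[
\frac{\kappa(1-\zeta)/L}{\kappa(1-\zeta)/L+1-\kappa}\ge\frac1\Lambda .
\]
By \eqref{eq:learn}, $\err_C(h_{T'})\le\Lambda\eps_0$ with probability at least $0.9-o(1)$. Fix such a $T$.

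\underline{The test distribution.}
The function $h_{T'}$ is now fixed, while the unstarred symbols of the keys are still independent and uniform.
Let $\bar D$ be the average of $\Dkey$ over these symbols.
Consider the event that $(i,j,y)$ is regular and that the encryption resamples none of $\theta_i^*$, $\psi_j^*$ and the block $\Sigma_{\sigma(v)}$.
Its probability is $(1-\zeta)(1-\eta)^3\ge1-6\eta$.

On this event $p_{\sigma(u)}=\theta_i^*+\psi_j^*+y$, because $\pi_e(\sigma(u))=\sigma(v)$.
Every other coordinate $p_a$ is either resampled or masked by its own uniform symbol $\tilde\theta_a$.
So, conditioned on this event, a sample from $\bar D$ has law exactly $C$.
Hence $\err_{\bar D}(h_{T'})\le\Lambda\eps_0+6\eta$.

The keys of different clones remain independent under our conditioning.
By Lemma \ref{lem:conc}, $\err_{\Dkey}(h_{T'})\le\err_{\bar D}(h_{T'})+\eta$ with probability $1-o(1)$.
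\end{proof}

The next lemma combines the two directions.

\begin{lemma}\label{lem:master}
Suppose that $\A$ learns to error $\eps_0$ with $m(d)$ samples, that $m\ge\max\{m(d),n\}$, and that $B\ge n$.
Suppose also that for each $T$ of length $N$ there is a family $\HH_T$ of at most $\exp(B)$ functions with values in $[-1,1]$, which contains the zero function and whose convex hull contains $h_{T'}$ for all $T'\subseteq T$.
Let $\delta=o((n/B)^2)$.
Then, for large $s$, the following hold together with probability at least $0.85$:
\begin{enumerate}
\item $|\acc_V(h_T)-1/2|\le\eps$;
\item if $\val(\Gamma)=1$, some $T'\subseteq T$ containing all dummy samples has $\acc_V(h_{T'})\ge1-\Lambda\eps_0-\eps/2$;
\item if $\val(\Gamma)\le\delta$, every $T'\subseteq T$ has $\acc_V(h_{T'})\le1/2+\eps$.
\end{enumerate}
The reduction runs in time polynomial in $s$, $\lambda$, $m$ and $B$.
\end{lemma}

\begin{proof}
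Fix $T$ and the keys.
Since $|V|=(B+5)/\eta^2$, Hoeffding's inequality and a union bound show that
\begin{equation}\label{eq:uniform}
|\acc_V(h)-\acc_{\Dkey}(h)|\le\eta\qquad\text{for all }h\in\HH_T,
\end{equation}
except with probability $2\exp(B-2(B+5))<0.001$.
Accuracy is affine in $h$, so \eqref{eq:uniform} extends to every $h_{T'}$.

For item 1, fix only $T$.
If $\theta_i$ is uniform, then $p$ is uniform and independent of $y$.
So $\adv_{\Dkey}(h_T)$ has mean zero over the keys.
By Lemma \ref{lem:conc}, its absolute value is at most $\eta$ with probability $1-o(1)$. Now apply \eqref{eq:uniform}.

Item 2 follows from Lemma \ref{lem:complete} and \eqref{eq:uniform}, since $8\eta\le\eps/2$.

For item 3, again fix $T$.
The keys are independent of $T$, so Lemma \ref{lem:sound} applies to $\HH_T$ with $K=O(B/n)$.
The variable $\max_{h\in\HH_T}\adv_{\Dkey}(h)$ is nonnegative and has mean $o(1)$.
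By Markov's inequality, it is at most $\eta$ with probability $1-o(1)$.
Convexity and \eqref{eq:uniform} then give $\acc_V(h_{T'})\le1/2+3\eta/2$ for all $T'\subseteq T$.

The total failure probability is at most $0.101+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Reduce $\varphi$ to an instance $\Gamma$ of \textsc{Label Cover}$(\delta)$ with $\delta=(\log s)^{-(2c+1)}$.
Run the reduction with $\kappa=1$, $m=\lceil d(\log d)^c\rceil$ and $B=N=4Lm$.
Let $\HH_T=\{h_{T'}:T'\subseteq T\}\cup\{0\}$, which has at most $2^N+1\le\exp(B)$ members.
Since $d=16L^2n=\poly(s)$, we have $B/n=O((\log s)^c)$, and so $\delta=o((n/B)^2)$.
Lemma \ref{lem:master} applies with $\Lambda=1$ and gives all three items.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Use the same parameters, except that $\kappa=\eps/2$.
Since $R\le17/\eps$, we have $\Lambda\le1+4L/\eps\le1157/\eps^3$, and hence $\Lambda\eps_0\le\eps/2$.
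So the subset in item 2 of Lemma \ref{lem:master} has accuracy at least $1-\eps$.
It omits only non-dummy samples.
Their number is binomial with mean $\eps N/2$, so it is at most $\eps N$ with probability $1-o(1)$.
\end{proof}

Finally, we check the example given in Section \ref{sec:main}. The argument is standard, and combines the perceptron bound with sample compression \cite{lw}.
Following \cite{guo}, a hinge-like loss with interception $\beta$ has the form $\alpha\max\{0,\beta-y\w^\top\x\}$.

\begin{lemma}\label{lem:examples}
Consider SGD with a hinge-like loss with $\alpha,\beta>0$, a constant positive learning rate, zero initialization and any training order.
It may use any kernel $\mathcal{K}(\x,\x')=\x^\top\x'+\mathcal{K}_0(\x,\x')$, where $\mathcal{K}_0$ is positive semidefinite and $\mathcal{K}(\x,\x)\le r^2$ on the unit ball for a constant $r$.
There is a constant $c_0$ such that, if SGD runs for more than $c_0d$ epochs, it learns to every constant error $\eps_0>0$ with $d(\log d)^2$ samples.
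\end{lemma}

\begin{proof}
Let $\tau$ be $\alpha$ times the learning rate.
Separable data keep their margin $1/\sqrt d$ in the feature space of $\mathcal{K}$.
After $k$ nonzero updates, the parameter has inner product at least $k\tau/\sqrt d$ with the separating unit vector, and squared norm at most $k(2\tau\beta+\tau^2r^2)$.
Hence $k\le c_0d$, where $c_0=\lceil2\beta/\tau+r^2\rceil$.
Some epoch thus makes no update, so the output is correct on all training samples.

The output is determined by the sequence of samples that caused updates.
With $m$ training samples, there are at most $(m+1)^{c_0d}$ such index sequences.
For a fixed index sequence, the probability that its classifier has error above $\eps_0$ and is correct on all the other samples is at most $\exp(-\eps_0(m-c_0d))$.
The union bound is below $0.1$ for $m\ge d(\log d)^2$ and large $d$.
\end{proof}

\section{Detailed Proofs for Section \ref{sec:larger}}\label{app:larger}

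\begin{proof}[Proof of Theorem \ref{thm:larger}]
We may decrease $\eps$ to make it rational. In all three parts we take $\kappa=1$.

\underline{Part (a).}
Choose an integer $c\ge1$ such that $m(d)\le d^c$, and such that the list of classifiers together with the zero function has at most $\exp(d(\log d)^c)$ members.
Let $\HH_T$ be this extended list. Every mean prediction $h_{T'}$ lies in its convex hull.
Apply Lemma \ref{lem:master} with $m=d^c$, $B=\lceil d(\log d)^c\rceil$ and $\delta=(\log s)^{-(2c+1)}$.

\underline{Part (b).}
The form of $\x(i,j,p)$ was used only in Lemma \ref{lem:complete}, to check that the learner's guarantee applies to the clean distribution $C$. We may therefore change it.

Take $\lambda=s^{4k}$ and $\ell=\lceil n^{1/k}\rceil$, and name the clones on each side by distinct strings in $\{1,\dots,\ell\}^k$.
Concatenate the $k$ one-hot vectors of the name of $i$, the $k$ one-hot vectors of the name of $j$, and the vector $\sum_ap_a\e_{u,a}/(L|\Sigma|)$.
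Let $\x(i,j,p)$ be this concatenation divided by $2k+1$, so that its norm is at most $1$.
The dimension is $d=2k\ell+|U||\Sigma|$.
Since $|U||\Sigma|\le s^2\le\ell$, we have $n\le d^k=O(n)$.

The indicator of each clone is a constant multiple of a monomial of degree $k$, and $p_{\sigma(u)}$ is a linear function of $\x(i,j,p)$.
So $p_{\sigma(u)}-\theta_i^*-\psi_j^*$ is a polynomial of degree at most $k$ in $\x(i,j,p)$.
It equals $y$ on clean samples, so the learner's guarantee applies to $C$.

Choose $c\ge1$ so that $m=\lceil d^k(\log d)^c\rceil$ samples suffice.
Take $B=N$ and $\HH_T=\{h_{T'}:T'\subseteq T\}\cup\{0\}$.
Then $B/n=O((\log s)^c)$, and the proof of Lemma \ref{lem:master} applies with $\delta=(\log s)^{-(2c+1)}$.

\underline{Part (c).}
Let $\varphi$ have size $\ell$.
By the PCP theorem and parallel repetition \cite{raz}, for every $r\ge1$ one can build an instance $\Gamma$ in time $\ell^{O(r)}$, whose value is $1$ if $\varphi$ is satisfiable and at most $\delta=2^{-\Omega(r)}$ otherwise.
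Take $r=\lceil(\log\ell)^a\rceil$ with $a=\lceil1/\gamma\rceil$. Then $\log d=O((\log\ell)^{a+1})$.

Let $m=\lceil d\cdot2^{(\log d)^{1-\gamma}}\rceil$, and take $B=N$ and $\HH_T$ as in part (b).
Since $(a+1)(1-\gamma)<a$, we have $\log(B/n)=o(r)$, and hence $\delta=o((n/B)^2)$.
Lemma \ref{lem:master} now gives a randomized reduction from 3SAT that runs in time $2^{\polylog\ell}$.
\end{proof}

\end{document}
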